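# A short proof of asymptotic normality for penalised space-time quantile regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Di Battista et al. (2025) state that their space-time quantile estimator is root-$\nu$ consistent and asymptotically normal when the discretisation is fixed, the number $\nu$ of observations diverges, and the smoothing parameters, multiplied by $\sqrt\nu$, have finite limits. We give a short proof of this result. It combines the mean and variance of a sum of indicators with the subgradient inequality at one suitably chosen point. Knight's identity, the convexity lemma and the argmin lemma are not needed. We work under the three assumptions listed by those authors, together with conditions that their proof uses: independent responses, exact representation of the quantiles in the basis, and uniform differentiability of the distribution functions at the quantiles. Examples show that none of these further conditions can simply be dropped.

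## KEYWORDS

Quantile regression, Roughness penalties, Subgradient inequality, Asymptotic normality

## 1. Introduction

This work concerns the large-sample behaviour of quantile estimators for data observed over space and time. Such estimators are useful when the tails of a distribution matter more than its centre, as happens with pollutant concentrations. Extending the spatial model of Castiglione et al. (2025), Di Battista et al. (2025) estimate a quantile field and a vector of covariate effects by minimising a pinball loss with two roughness penalties. Their main theoretical result, Proposition 4.1, gives the Gaussian limit of the discretised estimator. The difficulty in results of this kind is that the loss is not smooth. Expansions are easy at a fixed value of the parameter, but the estimator is a random value.

The literature offers two main ways around this difficulty. The first linearises the score uniformly on compact sets and shows that the rescaled estimator is bounded in probability; see, e.g., Jurečková (1977) and Ruppert and Carroll (1980). Brown (1985) and Ritov (1987) obtain such properties from the monotonicity of the score, and Niemiro (1992) obtains uniform approximations of subgradients from convexity.

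The second way, which is the simplest we know of, is due to Pollard (1991) and Hjort and Pollard (1993). It has three stages. The loss is expanded to second order at a fixed point, nowadays through the identity in Knight (1998). The convexity lemma then makes the expansion uniform on compact sets. Lastly, an argmin lemma compares the minimisers of the loss and of its expansion. This is the route of Koenker (2005), and it remains in use in recent work such as Chiang et al. (2026). The convexity lemma is also a basic tool in Brunel (2025). Di Battista et al. (2025) carry out the first stage, and their passage to the minimiser relies on the other two.

Here we show that no uniform approximation is required. Every subgradient of a convex function confines the minimisers to a half-space. Among finitely many deterministic points, where pointwise convergence suffices, there is one whose half-space forces the estimator close to its linear approximation. This gives the rate and the limit law at once. The only results we quote in the proof are Chebyshev's inequality, the Lindeberg–Feller theorem and Slutsky's lemma.

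Several ingredients are borrowed. Characterising a solution through the values of a monotone operator at other points goes back to Minty (1962). Rounding a random point to a grid is Le Cam's device; see van der Vaart (1998, Section 5.7). Looking along the ray from the linear approximation to the estimator is the idea of Hjort and Pollard (1993, Lemma 2), the closest earlier argument. The moment computation for the score is classical, and the penalty shifts the limit as in Knight and Fu (2000). Our contribution is the combination of these ideas that removes the uniformity step.

Section 2 recalls the estimator and derives the inequality on which the proof rests. Section 3 gives the assumptions and the results, and Section 4 compares the argument with the usual one. Appendix A contains the proofs. Appendix B, which the proofs do not use, examines the assumptions.

## 2. Mathematical framework

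### 2.1. The discretised estimation problem

We label the observed space-time locations $(\mathbf p_i,t_i)\in\mathcal D\times[0,T]$ by a single index $i=1,\dots,\nu$, so that $\nu$ is the quantity $|O|$ of Di Battista et al. (2025). The response $Y_i$ has a density, and its $\alpha$-quantile, for a fixed $\alpha\in(0,1)$, is
$$\mathbf x_i^\top\boldsymbol\beta_\alpha+f_\alpha(\mathbf p_i,t_i),\qquad \mathbf x_i\in\mathbb R^q .$$
Locations, covariates and the pattern of missing data are treated as fixed, that is, we condition on them. They may change with $\nu$.

Let $\boldsymbol\psi$ collect $N$ linear finite elements on the bounded domain $\mathcal D$, and let $\boldsymbol\varphi$ collect $M$ cubic B-splines on $[0,T]$. Both bases are fixed, and we set $d=q+NM$. The design vectors are $\mathbf c_i=(\mathbf x_i,\ \boldsymbol\varphi(t_i)\otimes\boldsymbol\psi(\mathbf p_i))\in\mathbb R^d$. The target is $\boldsymbol\theta_\alpha=(\boldsymbol\beta_\alpha,\mathbf f_\alpha)$, where the vector $\mathbf f_\alpha$ represents $f_\alpha$ in the tensor basis. Define
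$$R_0=\int_{\mathcal D}\boldsymbol\psi\boldsymbol\psi^\top,\quad R_1=\int_{\mathcal D}\nabla\boldsymbol\psi\nabla\boldsymbol\psi^\top,\quad R_t=\int_0^T\boldsymbol\varphi\boldsymbol\varphi^\top,\quad P_T=\int_0^T\boldsymbol\varphi''\boldsymbol\varphi''^\top .$$
For smoothing parameters $\lambda_D,\lambda_T\ge0$ depending on $\nu$, the penalty matrix is the positive semidefinite $d\times d$ matrix
$$P_\nu=\operatorname{diag}\big(0_{q\times q},\ \lambda_D\,R_t\otimes R_1^\top R_0^{-1}R_1+\lambda_T\,P_T\otimes R_0\big).$$
The estimator $\hat{\boldsymbol\theta}_\alpha$ is any measurable minimiser of
$$J_\alpha(\boldsymbol\theta)=\frac1\nu\sum_{i=1}^\nu\rho_\alpha(Y_i-\mathbf c_i^\top\boldsymbol\theta)+\frac12\boldsymbol\theta^\top P_\nu\boldsymbol\theta,\qquad \rho_\alpha(x)=\tfrac12|x|+(\alpha-\tfrac12)x .$$
When the $\mathbf c_i$ span $\mathbb R^d$, as they do for large $\nu$ under Assumption 3 below, $J_\alpha$ is continuous and coercive, so a minimiser exists. Uniqueness is not required.

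### 2.2. Characterisation of the estimator

Put $\varepsilon_i=Y_i-\mathbf c_i^\top\boldsymbol\theta_\alpha$ and $\mathbf b_i=\mathbf c_i/\sqrt\nu$. The rescaled error $\hat{\boldsymbol\delta}_\nu=\sqrt\nu(\hat{\boldsymbol\theta}_\alpha-\boldsymbol\theta_\alpha)$ minimises the convex function $L_\nu(\mathbf u)=\nu J_\alpha(\boldsymbol\theta_\alpha+\mathbf u/\sqrt\nu)$. The right derivative of $t\mapsto\rho_\alpha(\varepsilon-t)$ is $\mathbb 1\{\varepsilon\le t\}-\alpha$. Hence the score
$$\mathbf S_\nu(\mathbf u)=\sum_{i=1}^\nu\mathbf b_i\big(\mathbb 1\{\varepsilon_i\le\mathbf b_i^\top\mathbf u\}-\alpha\big)+\sqrt\nu P_\nu\boldsymbol\theta_\alpha+P_\nu\mathbf u$$
is a subgradient of $L_\nu$ at $\mathbf u$. In particular, $\mathbf S_\nu(\mathbf u)^\top(\hat{\boldsymbol\delta}_\nu-\mathbf u)\le L_\nu(\hat{\boldsymbol\delta}_\nu)-L_\nu(\mathbf u)\le 0$, that is,
$$\mathbf S_\nu(\mathbf u)^\top\hat{\boldsymbol\delta}_\nu\le\mathbf S_\nu(\mathbf u)^\top\mathbf u\qquad\text{for all }\mathbf u\in\mathbb R^d. \tag{1}$$
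This is the only property of the estimator that we use.

## 3. Asymptotic properties

Let $\pi_i$ be the density of $Y_i$ at its $\alpha$-quantile, let $F_i$ be the distribution function of $\varepsilon_i$, and set
$$D_{0,\nu}=\frac{\alpha(1-\alpha)}\nu\sum_{i=1}^\nu\mathbf c_i\mathbf c_i^\top,\qquad D_{1,\nu}=\frac1\nu\sum_{i=1}^\nu\pi_i\mathbf c_i\mathbf c_i^\top .$$
The first three assumptions are those of Di Battista et al. (2025), with constants that do not depend on $\nu$. We leave out their full-rank requirement, which follows for large $\nu$ from Assumption 3.

**Assumption 1.** *For some constants $\pi_-,\pi_+$ and all $i$, we have $0<\pi_-<\pi_i<\pi_+<\infty$.*

**Assumption 2.** *The covariates $\mathbf x_i$ are uniformly bounded.*

**Assumption 3.** *The matrices $D_{0,\nu}$ and $D_{1,\nu}$ converge to positive definite limits $D_0$ and $D_1$.*

Their proof also uses the following conditions, which we make explicit.

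**Assumption 4.** *The residuals $\varepsilon_1,\dots,\varepsilon_\nu$ are independent, and $F_i(0)=\alpha$. Thus the basis represents the quantiles exactly at the data locations.*

**Assumption 5.** *As $t\to0$, we have $F_i(t)-F_i(0)=\pi_it+o(t)$, uniformly in $i$ and $\nu$.*

Assumption 4 enters their Appendix A.5 where the indicators $\mathbb 1\{\varepsilon_i<0\}$ are taken to be independent Bernoulli$(\alpha)$ variables, and where the variance of the remainder is bounded. Assumption 5 is weaker than the Taylor expansion used there,
$$\int_0^t(F_i(s)-\alpha)\,ds=\tfrac12\pi_it^2+O(|t|^3)\qquad\text{uniformly in }i .$$
Indeed, the left side is convex, so its derivative lies between the difference quotients with steps $\pm|t|^{3/2}$, and both of these equal $\pi_it+O(|t|^{3/2})$. Assumption 5 also holds whenever the residual densities are equicontinuous at zero. Appendix B.1 shows that the result is false under Assumptions 1–3 alone.

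**Proposition 3.1.** *Let Assumptions 1–5 hold, and let $\sqrt\nu\lambda_D\to\bar\lambda_D$ and $\sqrt\nu\lambda_T\to\bar\lambda_T$, with finite limits. Write $\bar P=\lim\sqrt\nu P_\nu$. Then*
$$\sqrt\nu(\hat{\boldsymbol\theta}_\alpha-\boldsymbol\theta_\alpha)\xrightarrow{d}N_d(\boldsymbol\mu,\Sigma),\qquad \boldsymbol\mu=-D_1^{-1}\bar P\boldsymbol\theta_\alpha,\qquad\Sigma=D_1^{-1}D_0D_1^{-1}.$$
*In particular, $\hat{\boldsymbol\theta}_\alpha$ is consistent, and $\|\hat{\boldsymbol\theta}_\alpha-\boldsymbol\theta_\alpha\|=O_p(\nu^{-1/2})$. If $\lambda_D$ and $\lambda_T$ are $o(\nu^{-1/2})$, the estimator is asymptotically unbiased, in the sense that $\boldsymbol\mu=\mathbf 0$.*

This is Proposition 4.1 of Di Battista et al. (2025). To recover their expression for the mean, let $\mathbf g_\alpha=-(I_M\otimes R_0^{-1}R_1)\mathbf f_\alpha$ be the finite element Laplacian of the field, and let $\mathbf h_\alpha=(P_T\otimes R_0)\mathbf f_\alpha$. Pad $\mathbf g_\alpha$, $\mathbf h_\alpha$ and $R_t\otimes R_1$ with zeros in the first $q$ coordinates, obtaining $\tilde{\mathbf g}_\alpha$, $\tilde{\mathbf h}_\alpha$ and $\tilde R_1$. Then
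$$\boldsymbol\mu=\bar\lambda_DD_1^{-1}\tilde R_1^\top\tilde{\mathbf g}_\alpha-\bar\lambda_TD_1^{-1}\tilde{\mathbf h}_\alpha ,$$
as in their statement. Their appendix uses the same discrete Laplacian with the opposite sign, and accordingly displays a minus sign in the first term.

The step from fixed points to the estimator is provided by the following lemma.

**Lemma 3.2.** *Let $D$ be an invertible $d\times d$ matrix, and let $\mathbf w_\nu=O_p(1)$. Suppose that random vectors $\hat{\boldsymbol\delta}_\nu$ and random maps $\mathbf S_\nu:\mathbb R^d\to\mathbb R^d$ satisfy (1), and that*
$$\mathbf S_\nu(\mathbf u)=D\mathbf u-\mathbf w_\nu+o_p(1)\qquad\text{for each fixed }\mathbf u. \tag{2}$$
*Then $\hat{\boldsymbol\delta}_\nu=D^{-1}\mathbf w_\nu+o_p(1)$.*

Both results are proved in Appendix A. The idea of the lemma is clearest for $D=I$. Take a short step from $\mathbf w_\nu$ in the direction of $\hat{\boldsymbol\delta}_\nu$, and round to a grid point. By (2), the score there points in nearly the same direction. By (1), the estimator cannot lie much further along that direction.

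## 4. Discussion

The argument shortens the convexity proof at each of its three stages. The second-order expansion of the loss becomes a first-order expansion of the score. Its increments are Bernoulli variables up to sign, so no integral identity is needed. The convexity lemma disappears: we use a finite grid, but never estimate anything between its points. The argmin lemma is replaced by the single line (A1). Compared with the classical score-based proofs, we need neither a preliminary rate of convergence nor a bound on the score at the estimator, which usually requires counting the interpolated observations.

The same proof covers data-driven smoothing parameters, provided that $\sqrt\nu\lambda_D$ and $\sqrt\nu\lambda_T$ converge in probability to constants. Indeed, (1) holds for every sample, and the penalty otherwise enters only through Slutsky's lemma. We do not claim that cross-validation satisfies this condition. Meshes that are refined as $\nu$ grows lie outside both the original proposition and the present argument.

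## Appendix A. Proofs

Throughout, $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm.

### A.1. Proof of Lemma 3.2

We drop the index $\nu$. Fix $r,K>0$, and a finite set $G\subset\mathbb R^d$ such that every point of norm at most $K+3r$ is within distance $r$ of $G$. Consider the event
$$E=\big\{\|\mathbf w\|\le K\ \text{ and }\ \|\mathbf S(D^{-1}\mathbf v)-(\mathbf v-\mathbf w)\|\le r\ \text{ for all }\mathbf v\in G\big\}.$$
Since $G$ is finite and deterministic, (2) gives $\mathbb P(E^c)\le\mathbb P(\|\mathbf w\|>K)+o(1)$.

Write $\hat{\boldsymbol\delta}-D^{-1}\mathbf w=\ell\mathbf e$, with $\ell\ge0$ and $\|\mathbf e\|=1$. On $E$, choose $\mathbf v\in G$ within distance $r$ of $\mathbf w+3r\mathbf e$, and put $\mathbf s=\mathbf S(D^{-1}\mathbf v)$. Then $\|\mathbf v-\mathbf w\|\le4r$ and $\|\mathbf s-3r\mathbf e\|\le2r$, so that $\mathbf s^\top\mathbf e\ge r$ and $\|\mathbf s\|\le5r$. Applying (1) at $\mathbf u=D^{-1}\mathbf v$, we obtain
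$$r\ell\ \le\ \mathbf s^\top(\hat{\boldsymbol\delta}-D^{-1}\mathbf w)\ \le\ \mathbf s^\top D^{-1}(\mathbf v-\mathbf w)\ \le\ 20\|D^{-1}\|r^2. \tag{A1}$$
Therefore $\limsup_\nu\mathbb P(\ell>20\|D^{-1}\|r)\le\limsup_\nu\mathbb P(\|\mathbf w\|>K)$. The right side tends to zero as $K\to\infty$. Since $r$ is arbitrary, $\ell=o_p(1)$. ∎

### A.2. Proof of Proposition 3.1

The basis functions are bounded, so Assumptions 2 and 3 give
$$\max_i\|\mathbf b_i\|\to0,\qquad\sum_i\|\mathbf b_i\|^2=\frac{\operatorname{tr}D_{0,\nu}}{\alpha(1-\alpha)}=O(1).$$

*The score at zero.* Define
$$\mathbf w_\nu=-\mathbf S_\nu(\mathbf 0)=\sum_i\mathbf b_i\big(\alpha-\mathbb 1\{\varepsilon_i\le0\}\big)-\sqrt\nu P_\nu\boldsymbol\theta_\alpha .$$
By Assumption 4, the summands are independent and centred. Their norms are at most $\max_i\|\mathbf b_i\|\to0$, and their covariance matrices add up to $D_{0,\nu}\to D_0$. By the Lindeberg–Feller theorem (van der Vaart 1998, Proposition 2.27), any sum with these properties converges in law to $N_d(\mathbf 0,D_0)$. Thus $\mathbf w_\nu\xrightarrow{d}N_d(-\bar P\boldsymbol\theta_\alpha,D_0)$, and in particular $\mathbf w_\nu=O_p(1)$.

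*The score at a fixed point $\mathbf u$.* We have
$$\mathbf S_\nu(\mathbf u)+\mathbf w_\nu=\sum_i\mathbf b_i\xi_i+P_\nu\mathbf u,\qquad\xi_i=\mathbb 1\{\varepsilon_i\le\mathbf b_i^\top\mathbf u\}-\mathbb 1\{\varepsilon_i\le0\}.$$
Put $p_i=\mathbb E\xi_i=F_i(\mathbf b_i^\top\mathbf u)-\alpha$. Either $\xi_i$ or $-\xi_i$ is a Bernoulli variable, so $\mathbb E\xi_i^2=|p_i|$. By Assumption 5, $p_i=(\pi_i+o(1))\,\mathbf b_i^\top\mathbf u$ uniformly in $i$, and then $\max_i|p_i|\to0$ by Assumption 1. Hence, using independence for the second relation,
$$\sum_i\mathbf b_ip_i=D_{1,\nu}\mathbf u+o(1),\qquad\mathbb E\Big\|\sum_i\mathbf b_i(\xi_i-p_i)\Big\|^2\le\sum_i\|\mathbf b_i\|^2|p_i|\to0. \tag{A2}$$
Since $D_{1,\nu}\to D_1$ and $P_\nu\to0$, Chebyshev's inequality gives (2) with $D=D_1$.

*Conclusion.* Lemma 3.2 and Slutsky's lemma yield
$$\hat{\boldsymbol\delta}_\nu=D_1^{-1}\mathbf w_\nu+o_p(1)\xrightarrow{d}N_d(\boldsymbol\mu,\Sigma).$$
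This implies $\hat{\boldsymbol\delta}_\nu=O_p(1)$, which gives the stated rate and consistency. If both smoothing parameters are $o(\nu^{-1/2})$, then $\bar P=0$ and $\boldsymbol\mu=\mathbf 0$. ∎

## Appendix B. On the assumptions

### B.1. Assumptions 4 and 5 cannot be dropped

Fix a sequence of design points with bounded covariates such that $\nu^{-1}\sum_i\mathbf c_i\mathbf c_i^\top$ tends to a positive definite matrix $\Gamma$, and such that the locations avoid a neighbourhood $U$ of some interior mesh node. For instance, let the points approach, in turn, $d$ fixed points away from that node whose design vectors are linearly independent. Let $\phi$ be a normal density with $\alpha$-quantile zero, and take $\boldsymbol\beta_\alpha=\mathbf 0$. Assumptions 1–3 hold in each of the following examples.

*Independence.* Let $f_\alpha=0$, and let all responses equal one variable $Z$ with density $\phi$. Constant fields lie in the span of the basis and are not penalised. For large $\nu$, the unique minimiser is therefore the constant field $Z$ with zero covariate effects, which is inconsistent.

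*Exact representation.* Let $f_\alpha$ be a smooth bump, constant in time, supported in $U$ and equal to one at the node. Let the $Y_i$ be independent with density $\phi$. The data have the same law as under the zero field, so $\hat{\boldsymbol\theta}_\alpha\to\mathbf 0$ in probability, by Proposition 3.1. However, the vector $\mathbf f_\alpha$ of knot values of the true field is not zero.

*Uniform differentiability.* Choose $a>0$ such that $\phi>\phi(0)/2$ on $[-a,a]$. Choose a smooth $\kappa\ge-1/2$, supported in $[-a,a]$, with $\kappa(0)=1$ and with zero integral on each side of the origin. Let $f_\alpha=0$, and let the $Y_i$ be independent with the smooth positive densities $\phi(t)+\phi(0)\kappa(it)$. Assumption 4 holds, $\pi_i=2\phi(0)$, and $D_1=2\phi(0)\Gamma$.

The perturbation changes $F_i$ by $O(1/i)$ in the supremum norm. It therefore changes $\sum_i\mathbf b_ip_i$ and $\sum_i\|\mathbf b_i\|^2|p_i|$ by $O(\nu^{-1/2}\log\nu)$. Hence (2) holds with the unperturbed matrix $D=\phi(0)\Gamma=D_1/2$. By Lemma 3.2, the limiting covariance is $4\Sigma$ rather than $\Sigma$.

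### B.2. An averaged form of Assumption 5

The Taylor expansion in Di Battista et al. (2025) might be read as asserting only its summed consequence,
$$H_\nu(\mathbf u):=\sum_i\int_0^{\mathbf b_i^\top\mathbf u}(F_i(s)-\alpha)\,ds\ \to\ \tfrac12\mathbf u^\top D_1\mathbf u\qquad\text{for each }\mathbf u. \tag{B1}$$
Proposition 3.1 also holds with (B1) in place of Assumption 5. Only (A2) has to be checked.

The function $H_\nu$ is convex, with gradient $\mathbf m_\nu(\mathbf u)=\sum_i\mathbf b_ip_i$. Thus $\mathbf v^\top\mathbf m_\nu(\mathbf u)\le\{H_\nu(\mathbf u+h\mathbf v)-H_\nu(\mathbf u)\}/h$ for all $\mathbf v$ and $h>0$. Letting $\nu\to\infty$ and then $h\to0$, for both $\mathbf v$ and $-\mathbf v$, gives $\mathbf m_\nu(\mathbf u)\to D_1\mathbf u$. This is the first half of (A2).

For the second half, put $R=\|\mathbf u\|_1$, so that $|p_i|\le F_i(R\|\mathbf b_i\|_\infty)-F_i(-R\|\mathbf b_i\|_\infty)$. With $\mathbf e_k$ the coordinate vectors,
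$$\sum_i\|\mathbf b_i\|_\infty|p_i|\le\sum_{k=1}^d\sum_ib_{ik}\{F_i(Rb_{ik})-F_i(-Rb_{ik})\}=\sum_{k=1}^d\mathbf e_k^\top\{\mathbf m_\nu(R\mathbf e_k)-\mathbf m_\nu(-R\mathbf e_k)\}=O(1),$$
where the inequality holds because every term of the double sum is non-negative. Multiplying by $d\max_i\|\mathbf b_i\|_\infty\to0$ gives $\sum_i\|\mathbf b_i\|^2|p_i|\to0$. ∎
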